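# Which Regular Languages Can Be Learned with a Kernel?

Claude

*Autonomous unpublished manuscript*

## Abstract

For a regular language $L$, we consider the family of its inverse morphic images over an alphabet of $N$ letters, and the best margin that any kernel attains on this family for strings of length at most $N$. We show that the inverse margin is polynomial, quasi-polynomial, or exponential in a power of $N$. The case can be read off the syntactic monoid in polynomial time. Whenever some kernel has an inverse polynomial margin, so does the kernel that counts short subsequences. This happens exactly when $L$ is defined by a linear inequality between subsequence counts, so we also obtain a decidable characterization of the regular languages defined by such inequalities.

**Keywords:** regular language, learning, kernel, margin, subsequence, block group

## 1 Introduction

A learner who is given labeled strings from an unknown regular language may try to reconstruct an automaton, or may map the strings into an inner product space and look for a hyperplane. Kontorovich [11] proposed the second course and applied it to the piecewise testable languages (see also [12]). It requires an embedding suited to the family being learned, and its sample bounds depend on the margin. His paper ends by asking which other families can be treated in this way, and with what sample complexity.

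Later work supplied more embeddings. Cortes, Kontorovich and Mohri [9] studied rational kernels and proved that those of finite range have positive margin. Kontorovich and Nadler [13] gave a kernel that separates every regular language. Clark, Costa Florêncio and Watkins [8] studied languages defined by linear equations in string features. On the negative side, even shuffle ideals are cryptographically hard to learn when their size grows [3]. Regular languages have been classified by communication complexity [21] and by quantum query complexity [1]. To our knowledge, no classification by margin was known, nor a description of the regular languages separated by the standard subsequence-counting kernel [15].

In this work we give both. We fix a regular language and let each letter of a large alphabet stand for an unknown string, as when the words of a vocabulary belong to unknown grammatical classes. We then optimize the margin over *all* embeddings. The search for an embedding turns out to be unnecessary: if any kernel has an inverse polynomial margin, then counting subsequences does. There is also an intermediate case, in which the best margin is inverse quasi-polynomial. It arises because the state of an aperiodic injective automaton can be computed by a polynomial of polylogarithmic degree.

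Sect. 2 states the results. Sect. 3 gives a general method for constructing separators, which is applied in Sections 4 and 5. Sect. 6 proves the lower bounds, and Sections 7 and 8 conclude.

On notation: $s[t]$ is the $t$th letter of $s$, $[\![\cdot]\!]$ is the truth value of a statement, and $\delta_q$ is the indicator vector of $q$. Implied constants depend on the fixed language or automaton.

## 2 Margins of Regular Languages

### 2.1 Preliminaries

Let $\binom su$ be the number of occurrences of $u$ as a subsequence of $s$. A *subsequence polynomial* of degree at most $d$ is a function
$$F(s)=\sum_{|u|\le d}w_u\binom su,\qquad w_u\in\mathbb R .$$
A language is *count-separable* if it equals $\{s:F(s)>0\}$ for some such $F$. The associated kernel $K_d(s,t)=\sum_{|u|\le d}\binom su\binom tu$ is computable in $O(d|s||t|)$ operations [15].

Subsequence polynomials form a ring [16, Ch. 6]. They are closed under the *marked product*
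$$(F,G)\mapsto\Big(s\mapsto\sum_{s=xay}F(x)G(y)\Big)$$
for each letter $a$, since it sends $\binom\cdot u,\binom\cdot v$ to $\binom\cdot{uav}$. The identity $\binom{st}{u}=\sum_{u=u'u''}\binom s{u'}\binom t{u''}$ gives closure under $F\mapsto F(x\,h(\cdot)\,y)$ for strings $x,y$ and morphisms $h$.

Fix a regular $L\subset\mathcal A^*$, and let $\mathcal B$ have $N$ letters. The family to be learned consists of the languages $h^{-1}(L)$ for all morphisms $h:\mathcal B^*\to\mathcal A^*$, erasing ones included. Let $\gamma_L(N)$ be the supremum of those $\gamma$ for which the unit ball of some Hilbert space contains vectors $\boldsymbol\varphi(s)$, for $s\in\mathcal B^{\le N}$, and $\mathbf w_h$ such that
$$\langle\mathbf w_h,\boldsymbol\varphi(s)\rangle\ge\gamma\ \text{ if }h(s)\in L,\qquad \langle\mathbf w_h,\boldsymbol\varphi(s)\rangle\le-\gamma\ \text{ otherwise.}$$

Let $M$ be the syntactic monoid of $L$. We regard $M$ as an alphabet and write $[s]$ for the product of $s\in M^*$. The language $L$ and the set of $s\in M^*$ with accepting product are inverse morphic images of each other. We may therefore assume that $L$ is the latter set, and that each $h$ maps letters to letters. Any two distinct $p,p'\in M$ are *distinguished by a context*: there are $x,y\in M$ such that exactly one of $xpy$, $xp'y$ is accepting.

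An *automaton* is a finite set $Q$ on which the letters act by partial maps. It is *injective* if these maps are, and *aperiodic* if no string permutes a set of states nontrivially.

Write $p\mathrel{\mathcal R}q$ if $pM=qM$, and $p\mathrel{\mathcal L}q$ if $Mp=Mq$. Each $\mathcal R$-class is a strongly connected automaton over the alphabet $M$, in which $a$ sends $q$ to $qa$ if $qa\mathrel{\mathcal R}q$. These are the *right automata* of $M$. The *left automata* are defined dually, and read from right to left.

The monoid is a *block group* if all its right and left automata are injective. (This is equivalent to the usual condition that each $\mathcal R$-class and each $\mathcal L$-class contain at most one idempotent.) It is *aperiodic* if it contains no nontrivial group. Its right and left automata are then aperiodic.

On an automaton, define equivalences $\sim_0,\sim_1,\dots$ as follows. All states are $\sim_0$-equivalent. An *$i$-counter* is a function $f:Q\to\mathbb Q$ whose increment $f(qa)-f(q)$ along an edge depends only on $a$ and the $\sim_i$-class of $q$. Put $q\sim_{i+1}q'$ if $q\sim_iq'$ and all $i$-counters agree on $q$ and $q'$. Whenever $qa$ and $q'a$ are both defined,
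$$q\sim_iq'\iff qa\sim_iq'a.\tag{1}$$
Indeed, if either side holds for $i+1$, then by induction both hold for $i$, and every $i$-counter has the same increment on the two edges.

The sequence stabilizes at an equivalence $\sim$. We call $M$ *resolvable* if $\sim$ is equality in all its right and left automata. Testing this takes at most $|Q|$ rounds of linear algebra per automaton.

This kind of refinement is not new. It is a rational analogue of the computation of pro-$p$ closures in [17], and Yang et al. [22] iterate bounded counters on $\mathcal R$-classes to decide definability in the logic C-RASP.

### 2.2 Main result

**Theorem 2.1.** *Let $L$ be regular, with syntactic monoid $M$. Exactly one of the following holds.*

1. *$M$ is resolvable, and $\gamma_L(N)\ge N^{-O(1)}$.*
2. *$M$ is an aperiodic block group that is not resolvable, and*
$$2^{-(\log N)^{O(1)}}\le\gamma_L(N)\le N^{-\Omega(\log N)}.$$
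3. *$M$ is not an aperiodic block group, and $\gamma_L(N)\le2^{-\Omega(N^{1/3})}$.*

**Theorem 2.2.** *For a regular language $L$, the following are equivalent:*

- *(a) some embedding has inverse polynomial margin, that is, $\gamma_L(N)\ge N^{-O(1)}$;*
- *(b) for some fixed $d$, the kernel $K_d$ has inverse polynomial margin;*
- *(c) $L$ is count-separable;*
- *(d) $L$ is a finite boolean combination of zero sets of subsequence polynomials;*
- *(e) $M$ is resolvable.*

### 2.3 Examples

Piecewise testable languages fall in case 1, because their $\mathcal R$- and $\mathcal L$-classes are singletons [20]. So do the Dyck languages of bounded depth, $(ab)^*$, $(a(ab)^*b)^*,\dots$, whose dot-depth is unbounded [5]. Their monoids consist of partial shifts of an interval, and the amount of shift is a $0$-counter that separates the elements of each nonzero class.

The language $(ab+baa)^*$ falls in case 2. Its minimal partial automaton is
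$$a:\ 0\mapsto1,\ 2\mapsto3,\ 3\mapsto0,\qquad b:\ 1\mapsto0,\ 0\mapsto2 .$$
This is injective, and every string of length 5 is defined on at most one state. Hence $M$ is an aperiodic block group. The maps with domain $\{0\}$ form a right automaton on which $a,b$ act as above. The increments $\alpha,\beta$ of a $0$-counter on $a,b$ satisfy $\alpha+\beta=2\alpha+\beta=0$, so the refinement never starts.

The languages $(aa)^*$ and $a\{a,b\}^*$ fall in case 3. In particular, all three cases occur among the reversible languages [2], a family that [11] proposed for study.

## 3 General Separation Strategy

A *tracker* for a state $p$ of an automaton is a tuple of functions $f_q$ on strings such that $f_q(s)=[\![ps=q]\!]$ whenever $ps$ is defined. Nothing is required on other strings.

A unital ring $\mathcal F$ of real functions on $M^*$ is *admissible* if it is closed under marked products and under $F\mapsto F(a\,\cdot)$ and $F\mapsto F(\cdot\,a)$ for letters $a$.

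**Theorem 3.1.** *Let $M$ be a block group, and suppose that every state of its right and left automata has a tracker in an admissible ring $\mathcal F$. Then $L$ is a boolean combination of zero sets of members of $\mathcal F$. Moreover, some $F\in\mathcal F$ satisfies $F\ge1$ on $L$ and $F\le-1$ off $L$.*

The theorem follows from the next three lemmas, in which its hypotheses are assumed. Say that $D\in\mathcal F$ *detects* a language $K$ if $D\ge1$ on $K$ and $D=0$ elsewhere. If $K$ and $K'$ are detectable, then so are $K\cap K'$ and $KaK'$.

The first lemma uses rapidly growing weights, as in [11].

**Lemma 3.2.** *If $L$ is a boolean combination of detectable languages, then some $F\in\mathcal F$ is at least $1$ on $L$ and at most $-1$ off $L$.*

*Proof.* Let $D_j$ detect $K_j$. For a set $J$ of indices put $D_J=\prod_{j\in J}D_j$, and let $\sigma_J=\pm1$ be the label of the strings lying in exactly the $K_j$ with $j\in J$. Put
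$$\Lambda=1+\sum_JD_J,\qquad F=\sum_J\sigma_J\Lambda^{|J|}D_J .$$
At a string with membership set $J$, only subsets of $J$ contribute. If $J=\emptyset$, then $F=\sigma_J$. Otherwise the term for $J$ has magnitude at least $\Lambda^{|J|}$, while the others total at most $\Lambda^{|J|-1}(\Lambda-1)$. □

For $p,r\in M$, let $X_p=\{s:p[s]\mathrel{\mathcal R}p\}$ and $Y_r=\{s:[s]r\mathrel{\mathcal L}r\}$. The first set is closed under prefixes, the second under suffixes. Define
$$U=\{s:\ p[s]r=pr\text{ for all }p,r\text{ with }s\in X_pY_r\}.$$

**Lemma 3.3.** *$U$ is detectable.*

*Proof.* Fix $p,r$. The trackers give functions $f,g$ into the monoid algebra $\mathbb RM$, with coordinates in $\mathcal F$, such that $f(s)=p[s]$ on $X_p$ and $g(s)=[s]r$ on $Y_r$. In the sums below, the letter $a$ also varies.

The complement of $X_p$ is detected by
$$D(s)=\sum_{s=xay}\ \sum_{q}f_q(x)^2,$$
where $q$ ranges over the states in the $\mathcal R$-class of $p$ at which $a$ is undefined. Dually, some $D'$ detects the complement of $Y_r$. A string lies outside $X_pY_r$ iff it can be written $xay$ with $xa\notin X_p$ and $ay\notin Y_r$. (For "only if", let $x$ be its longest prefix in $X_p$.) Hence $D_{p,r}(s)=\sum_{s=xay}D(xa)D'(ay)$ detects the complement of $X_pY_r$.

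Telescoping gives, for every $s$,
$$p[s]r=p\,g(s)+\sum_{s=xay}p[x]\,\big(a\,g(y)-g(ay)\big).\tag{2}$$
Suppose $s=s's''$ with $s'\in X_p$ and $s''\in Y_r$. If the marked letter lies in $s''$, the bracket vanishes. If it lies in $s'$, then $p[x]=f(x)$. So on $X_pY_r$ we may replace $p[x]$ by $f(x)$ in (2).

After this replacement, the coefficient of the element $pr$ on the right is a function $H_{p,r}\in\mathcal F$ that equals $[\![p[s]r=pr]\!]$ on $X_pY_r$. Thus $\prod_{p,r}(D_{p,r}+H_{p,r}^2)$ detects $U$. □

The last lemma is a relative of Simon's theorem [20] and of its extensions to group languages [18]. The exchange of one factor at a time in Step 3 is modeled on Klíma's proof [10].

**Lemma 3.4.** *There is a finite set $T$ of detectable languages such that $[u]=[v]$ whenever $u$ and $v$ belong to the same members of $T$.*

*Proof.* We use three properties of $U$.

- (U1) If $s\in U\cap X_p$, then $p[s]=p$; and dually.
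- (U2) $U$ is a submonoid.
- (U3) If $[s]=[s']=e$ is idempotent, then $ss'\in U$.

For (U1), take $r=1$. For the others, let $ss'\in X_pY_r$. By symmetry, assume that $s\in X_p$ and $s'\in X_{p[s]}Y_r$. If $s,s'\in U$, then $p[s]=p$, and so $p[ss']r=pr$. In (U3), the letter $e$ sends both $p$ and $pe$ to $pe$. Injectivity gives $pe=p$, and again $p[ss']r=pr$.

Write $u\equiv_Tv$ if $u,v$ belong to the same members of $T$, and put
$$S_T=\{([u],[v]):u,v\in U,\ u\equiv_Tv\}.$$
Choose a finite set $T_0$ of detectable languages for which $S=S_{T_0}$ is smallest. Then $S_T=S$ for every finite detectable $T\supset T_0$. For a string $a_1\cdots a_k$, define
$$S\langle a_1\cdots a_k\rangle=S\,(a_1,a_1)\,S\cdots(a_k,a_k)\,S\subset M\times M .$$

*Step 1. There is a $k_0$ such that every $u$ factors as $u_0a_1u_1\cdots a_ku_k$ with $k\le k_0$, all $u_i\in U$, and $S\langle a_1\cdots a_k\rangle=S\langle u\rangle$.*

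Let $z_i$ denote the prefix preceding $u_i$. Consider factorizations with $u_i\in U$ and $S\langle z_iu_i\rangle=S\langle z_i\rangle$ for all $i$. Taking every $u_i$ empty gives one. Each satisfies $S\langle a_1\cdots a_k\rangle=S\langle u\rangle$, because $S\langle x\rangle$ and $a$ determine $S\langle xa\rangle$.

Take one with $k$ least, and color each pair $i<j$ by $(S\langle z_i\rangle,S\langle z_j\rangle,[z_i^{-1}z_j])$. A monochromatic triangle $i<j<l$ would let us merge $u_ia_{i+1}\cdots a_lu_l$ into one factor, by (U2) and (U3). So Ramsey's theorem bounds $k$.

Let $T$ consist of $T_0$ and all languages $K_0a_1K_1\cdots a_kK_k$ with $k\le k_0$, where each $K_i$ is the intersection of $U$ with some (possibly no) members of $T_0$.

*Step 2. If $u\equiv_Tv$, then $([u],[v])\in S\langle u\rangle$.*

Take $a_1,\dots,a_k$ from Step 1. Among all factorizations $x_0a_1x_1\cdots a_kx_k$ of either $u$ or $v$ with all $x_i\in U$, choose one maximizing the number of pairs $(i,K)$ with $x_i\in K\in T_0$. The other string has a factorization $x'_0a_1\cdots a_kx'_k$ with $x_i'\in U$ and at least the same memberships. By maximality, $x_i\equiv_{T_0}x_i'$ for all $i$. Since $S$ is symmetric, the claim follows.

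*Step 3. $S$ is contained in the diagonal.*

Otherwise choose $(m,m')\in S$ and $p,r\in M$ with $pmr\ne pm'r$ and $|pM|+|Mr|$ least. Since $S=S_T$, there are $u\equiv_Tv$ in $U$ with products $m,m'$. Write $u=b_1\cdots b_n$. By Step 2,
$$m=m_0b_1m_1\cdots b_nm_n,\qquad m'=m'_0b_1m'_1\cdots b_nm'_n,\qquad(m_i,m_i')\in S.$$
Put $p_i=pm_0b_1\cdots m_{i-1}b_i$ and $r_i=b_{i+1}m'_{i+1}\cdots b_nm'_nr$. Then
$$p_0m_0'r_0=pm'r,\qquad p_im_ir_i=p_{i+1}m'_{i+1}r_{i+1},\qquad p_nm_nr_n=pmr.$$
So $p_im_ir_i\ne p_im_i'r_i$ for some $i$, and minimality gives $p_i\mathrel{\mathcal R}p$ and $r_i\mathrel{\mathcal L}r$.

By (U1), the factors $m_j$ and $m'_j$ can be deleted from $p_i$ and $r_i$. Hence $u\in X_pY_r$, and $pmr=pr$ because $u\in U$. By symmetry $pm'r=pr$, a contradiction.

Steps 2 and 3 prove the lemma. □

## 4 Resolvable Monoids

**Theorem 4.1.** *If $M$ is resolvable, then conditions (a)–(d) of Thm. 2.2 hold.*

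*Proof.* By (1), $M$ is a block group. Fix a state $p$ of a right automaton. We show by induction that, on $X_p$, the indicator that $p[s]$ lies in a given $\sim_i$-class is a subsequence polynomial in $s$.

If $f$ is an $i$-counter with increments $c(C,a)$, then
$$f(p[s])=f(p)+\sum_{C,a}c(C,a)\sum_{s=xay}[\![p[x]\in C]\!].$$
By induction this is a subsequence polynomial on $X_p$. As $f$ has finitely many values, Lagrange interpolation gives the indicator of each value. Products of these with the old indicators give the $\sim_{i+1}$-classes.

We thus obtain trackers, and dually for the left automata. Thm. 3.1 gives (c) and (d), with a separator $F=\sum_{|u|\le d}c_u\binom\cdot u$ satisfying $|F|\ge1$.

For $h:\mathcal B\to M$, give each $u\in\mathcal B^{\le d}$ the weight $c_{h(u)}$. This hyperplane computes $F(h(s))$ and has norm $O(N^{d/2})$. The feature vectors of $K_d$ have norm $O(N^d)$. The margin is therefore $\Omega(N^{-3d/2})$. □

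In particular, the kernel perceptron with $K_d$ learns the family in polynomial time, making $O(N^{3d})$ mistakes.

## 5 Aperiodic Block Groups

### 5.1 Definitions

We now allow polynomials to depend on positions. All automata in this section are injective. Fix a length $n\ge2$, and let $x_{t,a}(s)=[\![s[t]=a]\!]$.

A *polynomial* is an integer-valued function on strings of length $n$. Its norm $\|P\|$ is the least value of $\sum|c_i|2^{d_i}$ over expressions $P=\sum c_im_i$, where $c_i\in\mathbb Z$ and $m_i$ is a product of $d_i$ variables. This norm is subadditive and submultiplicative. A quantity is *small* if its size or norm is at most $2^{c(\log n)^c}$, where $c$ depends only on the automaton. An element of a free module over the polynomials is small if the sum of the norms of its coefficients is.

For a set $\mathcal G$ of polynomials or module elements, we write $\xi\in\operatorname{sp}(\mathcal G)$, or $\xi\equiv0$ modulo $\mathcal G$, if
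$$\xi=\sum_{g\in\mathcal G}P_g\,g\quad\text{with }\sum_g\|P_g\|\text{ small}.$$
Each such statement asserts one constant $c$, valid for all $n$ and all the times involved. These statements may be multiplied by small polynomials, summed over a small number of terms, and chained a bounded number of times. The one longer chain, in Lemma 5.2, is accounted for explicitly. Products of sets are taken elementwise.

Let $I=[l,r]\subset[0,n]$, and let $z=(z_t(q))_{t\in I,q\in Q}$ be a family of small polynomials (a *scalar* family) or of small module elements. Its *defects* are the following, for $l<t\le r$ and all letters $a$:
$$\begin{aligned}
&x_{t,a}\big(z_t(qa)-z_{t-1}(q)\big)&&\text{if }qa\text{ is defined},\\
&x_{t,a}\,z_{t-1}(q)&&\text{if }qa\text{ is undefined},\\
&x_{t,a}\,z_t(q)&&\text{if }q\notin Qa.
\end{aligned}$$
We call $z$ a *flow modulo $\mathcal G$* if its defects lie in $\operatorname{sp}(\mathcal G)$. By injectivity, the *mass* $\sum_qz_t(q)$ of a flow is independent of $t$ modulo $\mathcal G$.

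A *labeling* is a scalar family $\eta$ on $[0,n]$ whose defects of the first kind are zero. Thus, on every input, it is constant along each run. The entrywise product of a labeling and a flow is a flow.

An automaton is *traceable* if for every $t,q$ it has a labeling $\eta^{t,q}$ with $\eta^{t,q}_t=\delta_q$. In that case we put
$$v^{t,p}_{t'}(q)=\eta^{t',q}_t(p).$$
Note that $v^{t,p}_t=\delta_p$, and that $v^{0,p}_n$ is a tracker for $p$ on strings of length $n$.

**Lemma 5.1.** *Let $z$ be a flow on $I$ in a traceable automaton, and let $t,t'\in I$. With the same modulus throughout:*

- *(i) $z_{t'}\equiv\sum_pz_t(p)\,v^{t,p}_{t'}$;*
- *(ii) $z_t(p)\,v^{t,p}$ is a flow on $I$;*
- *(iii) if $v=v^{t,p}$ is a flow on $I$, then $v_{t'}(q)^2\equiv v_{t'}(q)$.*

*Proof.* For (i), compare the masses of $\eta^{t',q}z$ at times $t$ and $t'$. For (ii), apply (i) to the flow $\eta^{t,p}z$. For (iii), apply (i) to $\eta^{t',q}v$, whose value at time $t$ is $v_{t'}(q)\delta_p$. □

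### 5.2 A criterion for traceability

Take a free module with basis $y_t(q)$, for $0\le t\le n$ and $q\in Q$. Let $y_t$ and $y_I$ denote the sets of basis elements at time $t$ and at times in $I$. Let $R_I$ consist of the defects of $y$ on $I$, together with its masses at times in $I$.

The following criterion works by bisection, as do the logarithmic-degree Nullstellensatz proofs of the induction principle [7].

**Lemma 5.2.** *Suppose that each interval $I$ of positive length has a set $\mathfrak r_I$ of small polynomials such that:*

- *(H1) $y_I\subset\operatorname{sp}(R_I,\ y_t,\ \mathfrak r_Iy_I)$ for every $t\in I$;*
- *(H2) if an interior point $m$ cuts $I$ into $I'=[l,m]$ and $I''=[m,r]$, then $\mathfrak r_Iy_I\subset\operatorname{sp}(R_I,\ (\mathfrak r_{I'}\cup\mathfrak r_{I''})y_I)$;*
- *(H3) if $I$ has length one, then $\mathfrak r_Iy_I\subset\operatorname{sp}(R_I)$.*

*Then the automaton is traceable.*

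*Proof.* By (H1), $\mathfrak r_{I'}y_{I''}\subset\operatorname{sp}(R_I,\ \mathfrak r_{I'}y_m,\ \mathfrak r_{I''}y_{I''})$, and symmetrically. So (H2) improves to
$$\mathfrak r_Iy_I\subset\operatorname{sp}(R_I,\ \mathfrak r_{I'}y_{I'},\ \mathfrak r_{I''}y_{I''}).$$
Let the small number $W\ge1$ bound the total norm of the multipliers here and in (H3). Repeated bisection expresses each member of $\mathfrak r_Iy_I$ through $R_I$, with total norm at most $W^{\lceil\log_2 n\rceil+1}$. This is still small. Hence $y_I\subset\operatorname{sp}(R_I,y_t)$.

Fix $t_0>0$ and $q_0$, and take $I=[0,t_0]$. Modulo defects, every mass is a sum of members of $y_0$. Therefore
$$y_{t_0}(q_0)=\sum_{t=1}^{t_0}E_t+\sum_qP_q\,y_0(q),$$
where $E_t$ is a small combination of defects at step $t$. Write
$$E_t=\sum_q\eta_t(q)y_t(q)-\sum_q\eta'_{t-1}(q)y_{t-1}(q).$$
The form of the defects gives $x_{t,a}(\eta_t(qa)-\eta'_{t-1}(q))=0$ whenever $qa$ is defined. Comparing coefficients gives $\eta_{t_0}=\delta_{q_0}$, and $\eta_t=\eta_t'$ for $0<t<t_0$. With $\eta_0=\eta_0'$, this is the required labeling on $[0,t_0]$. The part on $[t_0,n]$ is obtained symmetrically. □

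**Lemma 5.3.** *Suppose that a letter $1$ acts as the identity, and that for some $k\ge2$ every string with at least $k$ other letters is defined on at most one state. Then the automaton is traceable.*

*Proof.* Let $\mathfrak r_I$ consist of the products of $k$ variables $x_{t,a}$ with $a\neq1$, at distinct positions in $(l,r]$. Then (H3) is vacuous.

For $t<t'$ in $I$, telescoping gives
$$y_{t'}\subset\operatorname{sp}\big(R_I,\ y_t,\ \{x_{\tau,a}y_{\tau-1}:t<\tau\le t',\ a\ne1\}\big).$$
Applying this $k$ times, and arguing symmetrically for $t'<t$, gives (H1).

For (H2), put $\mathfrak s=\mathfrak r_{I'}\cup\mathfrak r_{I''}$. Call a string on the positions $(l,r]$ *sparse* if each of its two parts has fewer than $k$ letters other than $1$. There are $n^{O(1)}$ sparse strings.

Expand polynomials on these positions using only variables with $a\ne1$, at most one per position in each monomial. This preserves smallness, and monomials then correspond to strings. If a small polynomial vanishes on all sparse strings, then its sparse monomials have coefficient zero, by induction on degree. So it lies in $\operatorname{sp}(\mathfrak s)$.

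For sparse $w$, let $e_w$ be the expansion of the indicator of $w$ with the non-sparse monomials deleted. It is small. Modulo $\mathfrak s$ we have $\sum_we_w\equiv1$ and $x_{t,w[t]}e_w\equiv e_w$. If $w$ has fewer than $k$ letters other than $1$, we also have $\mathfrak r_Ie_w\equiv0$.

For any other sparse $w$, work modulo $R_I\cup\mathfrak sy_I$. The entries of $e_wy$ are constant along each maximal run of $w$, and vanish on those that do not cross all of $I$. At most one run crosses $I$, and its entries vanish because the mass does. Thus $e_wy_I\equiv0$. Summing over $w$ gives (H2). □

### 5.3 Two reductions

The *pair automaton* $\Pi$ of an automaton $\Delta$ has as states the ordered pairs of distinct states of $\Delta$, with letters acting coordinatewise. The two marginals of a flow on $\Pi$ are flows on $\Delta$. If $z,z'$ are flows on $\Delta$ and $z'$ is scalar, then $(z\otimes z')_t(q,q')=z_t(q)z'_t(q')$ is a flow on $\Pi$: its defects are combinations of defects of either factor multiplied by entries of the other.

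**Lemma 5.4.** *If $\Pi$ is traceable, then so is $\Delta$.*

*Proof.* A one-state automaton is traceable, so let $|Q|\ge2$. The families $v^{t,\pi}$ below belong to $\Pi$. For $I=[l,r]$ and a state $\pi$ of $\Pi$, let $\mathfrak a_{I,\pi}$ be the set of defects of $v^{l,\pi}$ on $I$. Put
$$\mathfrak r_I=\prod_\pi\mathfrak a_{I,\pi}.$$
We make two observations and then verify (H1)–(H3).

*(A) If $\Pi$ has a scalar flow $z$ of mass $1$ on $I$ modulo $\mathfrak b$, then $\mathfrak r_I\subset\operatorname{sp}(\mathfrak b)$.*

By Lemma 5.1(ii), $z_l(\pi)\mathfrak a_{I,\pi}\equiv0$. So $z_l(\pi)\mathfrak r_I\equiv0$, and we sum over $\pi$.

*(B) For each fixed $j$, $\mathfrak r_I\subset\operatorname{sp}(\mathfrak r_I^{\,j})$.*

It suffices to show that $\mathfrak a\subset\operatorname{sp}(\mathfrak a^2)$ for $\mathfrak a=\mathfrak a_{I,\pi}$. The entries of $v=v^{l,\pi}$ on $I$ are idempotent modulo $\mathfrak a$, by Lemma 5.1(iii). Apply to each entry the usual polynomial for lifting idempotents, $f(\alpha)=\alpha^2(3-2\alpha)$. It satisfies
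$$f(\alpha)-f(\beta)=(\alpha-\beta)\big(3(\alpha-\alpha^2)+3(\beta-\beta^2)+(\alpha-\beta)^2\big).$$
Since $x_{t,a}^2=x_{t,a}$, these two formulas show that $f(v)$ is a flow modulo $\mathfrak a^2$. Its value at time $l$ is $\delta_\pi$. By Lemma 5.1(ii), $v$ itself is a flow modulo $\mathfrak a^2$, as claimed.

*Proof of (H1).* Fix $\pi$, and let $u$ be the first marginal of $v^{l,\pi}$. It is a flow of mass $1$ modulo $\mathfrak a_{I,\pi}$. Work modulo $R_I\cup\mathfrak a_{I,\pi}y_I$, so that $y$ is a flow of mass $0$. Then
$$y_{t'}(q)\equiv\sum_{q'\ne q}\big(y_{t'}(q)u_{t'}(q')-y_{t'}(q')u_{t'}(q)\big).$$
The terms on the right are entries of the flow $y\otimes u$ on $\Pi$. Lemma 5.1(i) therefore gives
$$y_I\subset\operatorname{sp}(R_I,\ y_t,\ \mathfrak a_{I,\pi}\,y_I).\tag{3}$$
Substituting (3) into itself, once for each $\pi$, gives (H1).

*Proof of (H3).* Let $I=[t-1,t]$. If a letter $a$ is defined on at most one state, then $x_{t,a}y_I\subset\operatorname{sp}(R_I)$. Otherwise some $\pi a$ is defined, and $(\delta_\pi,\delta_{\pi a})$ is a flow modulo $\{x_{t,b}:b\ne a\}$. Then (A) gives $x_{t,a}\mathfrak r_I=0$. Sum over $a$.

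*Proof of (H2).* Fix states $\pi',\pi''$ of $\Pi$, put $\mathfrak c=\mathfrak a_{I',\pi'}\cup\mathfrak a_{I'',\pi''}$, and work modulo $R_I\cup\mathfrak cy_I$. Let $u$ be the first marginal of $v^{l,\pi'}$. Let $d^{q,q'}$ be the first marginal of $v^{m,(q,q')}$ minus its second marginal. On $I'$ define
$$z^q=u+\sum_{q'\ne q}u_m(q')\,d^{q,q'}.$$
Then $z^q_m\equiv\delta_q$ modulo $\mathfrak c$. Also $y_m(q)z^q$ is a flow on $I'$, by Lemma 5.1(ii) applied to $y\otimes u$.

Define $z^q$ on $I''$ in the same way, starting from $v^{m,\pi''}$. Join the two parts by resetting $z^q_m=\delta_q$. If $\mathfrak b_q$ is the set of defects of $z^q$ on $I$, we have shown that
$$\mathfrak b_q\,y_m(q)\equiv0.\tag{4}$$

For $q\ne q'$, the family $z^q\otimes z^{q'}$ is a flow of mass $1$ modulo $\mathfrak b_q\cup\mathfrak b_{q'}$. By (A), $\mathfrak r_I\subset\operatorname{sp}(\mathfrak b_q,\mathfrak b_{q'})$. Multiplying over $q'$ gives
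$$\mathfrak r_I^{|Q|-1}\subset\operatorname{sp}\Big(\mathfrak b_q,\ \prod_{q'\ne q}\mathfrak b_{q'}\Big).$$
By (4), both sets on the right annihilate $y_m(q)\equiv-\sum_{q'\ne q}y_m(q')$. Using (3) on $I'$ and $I''$, we obtain
$$\mathfrak r_I^{|Q|-1}y_I\subset\operatorname{sp}(R_I,\ \mathfrak c\,y_I).$$
Compose these inclusions over all $(\pi',\pi'')$ and apply (B). The result is
$$\mathfrak r_Iy_I\subset\operatorname{sp}\Big(R_I,\ \prod_{\pi',\pi''}(\mathfrak a_{I',\pi'}\cup\mathfrak a_{I'',\pi''})\;y_I\Big).$$
Consider a member of this product. Either every $\pi'$ contributes a factor from $\mathfrak a_{I',\pi'}$, or some $\pi'$ never does, in which case every $\pi''$ contributes a factor from $\mathfrak a_{I'',\pi''}$. So it is a small multiple of a member of $\mathfrak r_{I'}\cup\mathfrak r_{I''}$. This proves (H2). □

**Lemma 5.5.** *Let $c\mapsto\bar c$ map the states of $\tilde\Delta$ to those of $\Delta$, so that $ca$ is defined iff $\bar ca$ is, and then $\overline{ca}=\bar ca$. Suppose that every string fixing $\bar c$ fixes $c$. If $\Delta$ is traceable, then so is $\tilde\Delta$.*

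*Proof.* Let $\hat c$ be the strongly connected component of $c$. By hypothesis, $(\bar c,\hat c)$ determines $c$. Moreover, if $\bar c$ and $\bar ca$ lie in one component, then $\widehat{ca}=\hat c$.

Define an automaton $\Theta$ on the components of $\tilde\Delta$. It has an identity letter $1$, and a letter for each edge $e=(p,a)$ of $\Delta$ between different components. This letter sends $\hat c$ to $\widehat{ca}$ for each $c$ with $\bar c=p$. The automaton $\Theta$ is injective and has no cycles except those labeled by $1$. By Lemma 5.3 it is traceable.

Given $t_0$ and $c_0$, take a labeling $\zeta$ of $\Theta$ with $\zeta_{t_0}=\delta_{\hat c_0}$. Expand it in the variables $x_{\tau,e}$ with $e\ne1$, at most one per position in each monomial. Obtain $\tilde\zeta_t(c)$ from $\zeta_t(\hat c)$ by the substitution
$$x_{\tau,(p,a)}:=x_{\tau,a}\,\eta^{\tau-1,p}_t(\bar c).$$
The result is small, because $\zeta$ has polylogarithmic degree.

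Suppose that $s[t]=b$ and $cb$ is defined. The substituted values are then the same for $(t-1,c)$ and for $(t,cb)$. At $\tau=t$ they encode a letter of $\Theta$ that takes $\hat c$ to $\widehat{cb}$. With this letter fixed, $\zeta_{t-1}(\hat c)=\zeta_t(\widehat{cb})$ for all choices of the other letters. Since the expansion is unique, this is a formal identity, and it survives the substitution.

So $\tilde\zeta$ is a labeling. The product $\tilde\zeta_t(c)\,\eta^{t_0,\bar c_0}_t(\bar c)$ is a labeling equal to $\delta_{c_0}$ at time $t_0$. □

### 5.4 Quasi-polynomial margin

**Theorem 5.6.** *Every aperiodic injective automaton is traceable.*

*Proof.* Let $\Delta_j$ be the automaton on $j$-element sets of states, where a letter is defined on a set if it is defined on all its members. We use downward induction on $j$. For $j=|Q|$ there is only one state.

For smaller $j$, the map $(S,S')\mapsto S\cup S'$ sends the pair automaton of $\Delta_j$ to the disjoint union of the $\Delta_i$ with $i>j$, which is traceable. By aperiodicity, a string fixing $S\cup S'$ fixes it pointwise. Lemmas 5.5 and 5.4 now show that $\Delta_j$ is traceable. The case $j=1$ is the theorem. □

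**Corollary 5.7.** *If $M$ is an aperiodic block group, then $\gamma_L(N)\ge2^{-(\log N)^{O(1)}}$.*

*Proof.* The integer-valued functions on $M^*$ whose restrictions to the sets $M^n$ are small form an admissible ring. By Theorems 5.6 and 3.1, it contains a separator $F$ with $|F|\ge1$. On $M^N$ we have $\|F\|\le2^d$ for an integer $d=(\log N)^{O(1)}$.

Pad each $s\in\mathcal B^{\le N}$ to length $N$ with a blank, which every $h$ sends to $1$. Take one binary feature for each assignment of letters to at most $d$ positions. The feature vectors have norm at most $(N+1)^{d/2}$, and $F(h(s))$ is computed by a weight vector of norm at most $2^d(N+1)^{d/2}$. □

## 6 Lower Bounds for All Kernels

### 6.1 Indistinguishable distributions

We work with formal real combinations of strings of a common length, multiplied by concatenation. Distributions are special cases. A combination $Y$ *has order $k$* if $\sum_sY(s)G(s)=0$ for every function $G$ of fewer than $k$ positions. If $Y$ has order $i$ and $Y'$ has order $j$, then $YY'$ has order $i+j$.

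The next lemma is a version of Sherstov's degree/discrepancy argument [19].

**Lemma 6.1.** *Let $p\ne p'$ in $M$, and let $\mu,\nu$ be distributions on $M^n$ such that $\mu-\nu$ has order $k$. Suppose that the product is $p$ under $\mu$, and $p'$ under $\nu$, each with probability at least $1-\epsilon$. If $m\ge2n|M|$ and $N\ge nm+2$, then*
$$\gamma_L(N)\le2\epsilon+(n|M|/m)^{k/2}.$$

*Proof.* Use letters $(i,j)$, for $i\le n$ and $j\le m$, and let $h$ map them to $M$ independently and uniformly. Two further letters are mapped to a context distinguishing $p$ from $p'$. For uniform $b\in\{1,\dots,m\}^n$, let $s_b$ be the string $(1,b_1)\cdots(n,b_n)$ placed between these two letters. Let $h_b\in M^n$ be the image of its middle part. Put $\psi=|M|^n(\mu-\nu)$.

Since $h_b$ is uniform, an embedding with margin $\gamma$ satisfies
$$2\gamma-4\epsilon\le\big|\mathbb E_{h,b}\,\psi(h_b)\langle\mathbf w_h,\boldsymbol\varphi(s_b)\rangle\big|\le\Big(\mathbb E_{b,b'}\big|\mathbb E_h\psi(h_b)\psi(h_{b'})\big|\Big)^{1/2},$$
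where the second step is Cauchy–Schwarz.

Let $J=\{i:b_i=b_i'\}$. The inner expectation equals $|M|^{|J|}\|\mu_J-\nu_J\|_2^2$, where the subscript denotes the marginal on $J$. It vanishes if $|J|<k$, and is always at most $2|M|^{|J|}$. So the outer expectation is at most
$$2\sum_{j\ge k}\binom nj(|M|/m)^j\le4(n|M|/m)^k.\qquad\square$$

**Theorem 6.2.** *If $M$ is not an aperiodic block group, then $\gamma_L(N)\le2^{-\Omega(N^{1/3})}$ and $L$ is not count-separable.*

*Proof.* Suppose first that $M$ contains a nontrivial group $H$. Let $\mu,\nu$ be uniform on the strings in $H^n$ with two different prescribed products. Any $n-1$ coordinates are uniform under both. Lemma 6.1 with $m=2n|M|$ gives $\gamma_L(N)\le2^{-\Omega(\sqrt N)}$.

In this case there are also letters $x,a,y$ for which membership of $xa^jy$ in $L$ is not eventually constant. For a subsequence polynomial $F$, however, $F(xa^jy)$ is a polynomial in $j$. So $L$ is not count-separable.

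Otherwise, by symmetry, a right automaton has states $p\ne q$ with $pa=qa$. By strong connectivity, there are letters $b,c\in M$ such that $b$ sends both states to $p$ and $c$ sends both to $q$.

For $X,Y\subset\{1,\dots,n\}$, let $s_X$ list $X$ in increasing order. Let $h_Y$ send the even members of $Y$ to $b$, the odd members to $c$, and all other numbers to $1$. Then $p[h_Y(s_X)]$ is $q$ if $X\cap Y$ has an odd maximum, and is $p$ otherwise. The sign matrix of this predicate has discrepancy $2^{-\Omega(n^{1/3})}$ [6]. The best margin of any sign matrix is within a constant factor of its discrepancy [14]. Adding two letters for $p$ and the context gives the bound, with $n=N-2$.

For inseparability we use Beigel's doubling argument [4]. For each $d$ there is a $J$ such that every real polynomial $g$ of degree at most $d$ with $g(0)g(1)\le0$ has $|g(j)|\ge2|g(0)|$ for some $1\le j\le J$. Otherwise, normalizing $g(0)=1$ and taking a limit would give a nonconstant polynomial bounded on $\mathbb N$.

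A separator for $L$ would give a subsequence polynomial $G$ on $\{b,c\}^+$ that is positive exactly when the last letter is, say, $b$. Start from the string $b$, and alternately append suitable blocks $c^j$ and $b^j$ with $1\le j\le J$. Each block at least doubles $|G|$, contradicting $|G(s)|=O(|s|^d)$. □

### 6.2 Monoids that are not resolvable

If counters cannot tell $p$ from $q$, then a signed mixture of paths from $p$ to $q$ can imitate a string that does nothing.

**Lemma 6.3.** *Let $p\sim q$ in a right automaton of $M$. For every $k\ge1$ there is a combination $T$ of strings of length $\ell=O(2^k)$, all leading from $p$ to $q$, such that $\|T\|_1\le2^{O(k)}$ and $T-1^\ell$ has order $k$.*

*Proof.* Write edges as $e=(r,a,r')$, and group them by the letter $a$ and the $\sim$-class of $r$. For $p\sim q$, there are weights $\lambda_e$ that sum to zero on each group and satisfy
$$\sum_e\lambda_e(\delta_r-\delta_{r'})=\delta_p-\delta_q.\tag{5}$$
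Indeed, a function orthogonal to all possible left sides has constant increment on each group. It is then a counter for the stable relation $\sim$, and so agrees on $p$ and $q$.

Let $\Lambda\ge1$ bound $\sum|\lambda_e|$ for all pairs $p\sim q$. Put $\rho=1/(4\Lambda)$, and choose $\theta\in(0,1)$ with
$$2\Lambda\theta(1+\rho)+\theta(1+2\Lambda)\rho+2\Lambda\rho^2\le\rho.\tag{6}$$
Say that a combination of paths from $p$ to $q$ has *size* at most $\sigma$ if it is a finite sum $\sum_{i\ge1}Y_i$ of such combinations, where $Y_i$ has order $i$ and $\sum\theta^i\|Y_i\|_1\le\sigma$.

By induction on $k$ we construct, for all $p\sim q$ and one length $\ell$, combinations $T_{pq}=w_{pq}+R_{pq}$ such that:

- $w_{pq}$ is a single path from $p$ to $q$, and $R_{pq}$ has size at most $\rho$;
- $T_{pq}-1^\ell$ has order $k$;
- $w_{pp}=1^\ell$ and $R_{pp}=0$.

For $k=1$, take single paths padded with the letter $1$ to length $c=|Q|$.

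For the inductive step, fix $p\sim q$ with $p\neq q$. Choose a representative $b(r)$ of the class of each state $r$, with $b(p)=p$. Choose paths $u_r$ from $p$ to $b(r)$, and $v_r$ from $b(r)$ to $q$. These are to have length $c$ and depend only on the class of $r$, with $u_p=1^c$. Put $A_r=u_rT_{b(r)r}$ and $B_r=T_{rb(r)}v_r$, and define
$$T'_{pq}=A_q1^{\ell+c+1}+\sum_{e=(r,a,r')}\lambda_e\,(A_r\,a-A_{r'}\,1)\,B_{r'}.\tag{7}$$
All strings here lead from $p$ to $q$ and have length $\ell'=2\ell+2c+1$.

We use one cancellation twice. Let the $Y_r$ have length $\ell$ and order $i$, with $Y_p=0$, and let the $z_e$ be any strings of length $\ell+c$. Then
$$u_qY_q1^{\ell+c+1}+\sum_e\lambda_e(u_rY_r\,a-u_{r'}Y_{r'}\,1)\,z_e\quad\text{has order }i+1.\tag{8}$$
For, modulo order $i+1$, all letters surrounding the $Y$'s can be replaced by $1$. What remains between them is $Y_q+\sum\lambda_e(Y_r-Y_{r'})$, which is $Y_p=0$ by (5).

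*The order of $T'_{pq}-1^{\ell'}$.* Each $A_ra-A_{r'}1$ has order $1$. So, modulo order $k+1$, we may replace $B_{r'}$ by $1^\ell v_{r'}$ in (7). By (8), we may then replace every $T_{b(r)r}$ by $1^\ell$. The first term becomes $1^{\ell'}$. By (1), the combination multiplying $\lambda_e$ now depends only on the group of $e$, so the sum vanishes.

*The size.* Expand every $T$ in (7) as $w+R$. Apart from the single path $u_qw_{pq}1^{\ell+c+1}$, there are three kinds of terms.

- Those with no $R$ in the $A$-factors have total size at most $2\Lambda\theta(1+\rho)$.
- Those with an $R$ only in the $A$-factors have total size at most $\theta(1+2\Lambda)\rho$, by (8) applied to each order separately.
- Those with an $R$ in both factors have total size at most $2\Lambda\rho^2$.

By (6), the induction is complete.

Finally, discard the components $Y_i$ of $R_{pq}$ with $i\ge k$. The resulting $T$ has $\|T\|_1\le1+\rho\theta^{-k}$. □

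**Theorem 6.4.** *If $M$ is an aperiodic block group that is not resolvable, then $\gamma_L(N)\le N^{-\Omega(\log N)}$ and $L$ is not count-separable.*

*Proof.* By symmetry, a right automaton has states $p\sim q$ with $p\ne q$.

There is a string $z$ leading from $q$ to $p$ that is undefined at $p$. To find it, let $w$ lead from $q$ to $p$. By injectivity and aperiodicity, there is a largest $j$ for which $qw^j$ is defined. Let $z$ be $w^j$ followed by a path from $qw^j$ to $p$.

Let $P=\{a\in M:pa=p\}$, and let $M'$ be the submonoid generated by $P$ and $[z]$. Take an idempotent $o$ in the minimal ideal of $M'$. For $a\in M'$, aperiodicity gives $oao=o$. Injectivity then gives $oa=o$, and dually $ao=o$. So $o$ is a zero of $M'$. Moreover $po\ne p$, because $po=p[z]o$ and $z$ is undefined at $p$.

Take $T$ from Lemma 6.3, and let $|T|$ be its coefficientwise absolute value. Put
$$\kappa=\sum_{a\in P}a\,1^{\ell+|z|-1},\qquad\mu=\frac{|T|z+\kappa}{W},\qquad\nu=\mu+\frac{1^\ell z-Tz}{W},$$
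where $W\le2^{O(k)}$ normalizes $\mu$. Both $\mu$ and $\nu$ are distributions. By telescoping, $\mu^j-\nu^j$ has order $k$ for every $j$.

Under $\mu^j$, the product always lies in $P$. Under $\nu$, it lies in $P\cup\{[z]\}$ and takes each of these values with probability at least $1/W$. Since $1\in P$, the element $o$ is a product of exactly $|M|$ such values. So under $\nu^j$ the product is $o$, except with probability
$$\epsilon_j\le\big(1-W^{-|M|}\big)^{\lfloor j/|M|\rfloor}.$$

Apply Lemma 6.1 to $p\mu^j$ and $p\nu^j$, with $j=|M|\lceil k^2W^{|M|}\rceil$. Then $\epsilon_j\le e^{-k^2}$ and $n\le2^{O(k)}$. We can choose $k=\Theta(\log N)$ so that $n\le N^{1/4}$, and take $m=\lfloor\sqrt N\rfloor$. This gives $\gamma_L(N)\le N^{-\Omega(\log N)}$.

Now suppose that $L$ is count-separable with degree $d$, and fix $k>d$. A context distinguishing $p$ from $po$ gives a subsequence polynomial $G$ of degree at most $d$. It is positive on one of the sets $\{s:[s]\in P\}$ and $\{s:[s]=o\}$, and nonpositive on the other.

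On strings of a given length, $G$ is a sum of functions of at most $d$ positions. Hence
$$g(j):=\mathbb E_{\mu^j}G=\mathbb E_{\nu^j}G .$$
Grouping occurrences of subsequences by the blocks they meet shows that $g$ is a polynomial in $j$. Under $\nu^j$, the strings whose product is not $o$ contribute $O(j^d\epsilon_j)$, which tends to zero.

If $G$ is positive on the first set, then $g(j)>0$ for all $j$, while $\limsup g(j)\le0$. No polynomial behaves in this way.

If $G$ is positive on the second set, then $g(j)\le0$ and $\liminf g(j)\ge0$, so $g=0$. Thus $G$ vanishes on the support of every $\mu^j$. Take a string with product $o$, made of blocks $1^\ell z$ and blocks from $\kappa$. Replacing each block $1^\ell z$ by $Tz$ leaves the value of $G$ (extended linearly) unchanged. It also yields a combination of strings in the support of some $\mu^j$. So $G$ vanishes on a string with product $o$, a contradiction. □

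### 6.3 Proof of the main result

Thm. 4.1 gives the bound in case 1 of Thm. 2.1. Cor. 5.7 and Thm. 6.4 give case 2, and Thm. 6.2 gives case 3. The cases are exhaustive, and they are exclusive because their bounds are incompatible.

In Thm. 2.2, condition (e) implies all the others by Thm. 4.1, and (b) implies (a). Each of (a) and (c) implies (e), by Theorems 6.2 and 6.4.

It remains to derive (c) from (d). Expanding the coefficients in a basis over $\mathbb Q$ writes each zero set as a finite intersection of zero sets of integer subsequence polynomials. The squares of these polynomials detect the complements of their zero sets. Lemma 3.2, whose proof uses only the ring structure, now applies. □

*Remark 6.5.* The bound $N^{-\Omega(\log N)}$ cannot be improved in general. For $L=(ab+baa)^*$, all right and left automata satisfy Lemma 5.3 with $k=5$. The multipliers in its proof have bounded degree and norm $n^{O(1)}$. Bisection therefore yields trackers, and hence a separator, of degree $O(\log n)$ and norm $n^{O(\log n)}$. Thus $\gamma_L(N)=N^{-\Theta(\log N)}$.

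## 7 Conclusion

For the family generated by any one regular language, we have determined when a hyperplane with inverse polynomial margin exists. The condition can be tested in time polynomial in the size of the syntactic monoid. When it holds, a standard and efficiently computable kernel suffices. When it fails, no embedding has such a margin, whatever its dimension or computational cost. The loss is then quasi-polynomial for aperiodic block groups, and exponential in a power of $N$ for all other monoids.

## 8 Future Work

Our constants depend on the monoid, and the degree $d$ in Thm. 2.2 comes from Ramsey's theorem. Its true growth is unknown. In case 2 of Thm. 2.1, we do not know whether the margin is always $N^{-\Theta(\log N)}$.

Two variants of the problem also remain open. One is to classify the families by the least dimension of a separating embedding, with no demand on the margin. The other is to forbid erasing morphisms. Adjacency of letters then becomes a usable feature, which is the natural setting for the dot-depth one languages discussed in [11].
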